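# How much can a fitted activation function memorize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennington and Worah showed that the spectrum of $f(WX)$, and with it the memorization loss of a random feature network, depends on the activation $f$ through only two Gaussian integrals. We determine how far their loss can be improved when $f$ is selected after seeing the weights, data and labels, from a dictionary of $N$ functions fixed in advance. Weights, data and labels are Gaussian, and the input dimension and width are proportional to the sample size $m$. The activations are centered, have unit variance, and satisfy a uniform local subgaussian condition that requires no continuity.

For $n_2=o(m)$ outputs and $\log N=O(mn_2)$, we prove an explicit lower bound on the best loss as a function of $\log N/(mn_2)$. We construct dictionaries that attain it up to an explicit critical rate. When the rate tends to zero, the normalized functions $\cos kx$, $k\le N$, are already optimal. The main tool is a spectral law that holds simultaneously over the dictionary, with error $O(\sqrt{\log N}/m)$ in the Stieltjes transform. Its range of validity, $\log N=o(m^2)$, cannot be enlarged.

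**Keywords:** Random features, Random matrix theory, Trainable activations, Rate–distortion.

## 1. Introduction

Activation functions are now often fitted along with the rest of a network. They are found by automated search (Ramachandran et al., 2017), parameterized by splines (Liu et al., 2024), or expanded in a basis with trainable coefficients (Ma et al., 2024). One function acts on every neuron and every sample, so a few of its parameters can alter the entire feature matrix.

Random matrix theory offers a model in which the value of this freedom can be computed. For Gaussian $W$ and $X$, Pennington and Worah (2017) derived the limiting spectrum of $f(WX)$ and the loss of ridge regression on random labels. Both depend only on the variance $\eta$ of $f$ and the variance $\zeta$ of its linear part. They found the smallest loss at $\zeta=0$ and suggested using this to design activations.

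Their analysis fixes $f$ before the matrices are drawn. Some such restriction is necessary: the entries of $WX$ are distinct, so an unrestricted $f$ can turn $WX$ into any matrix. We therefore ask a quantitative question. If the activation is described by a given number of bits, how low can the loss be?

### 1.1 Our contribution

We answer this question in the Gaussian model with $n_2=o(m)$ outputs, for unit-variance, locally subgaussian activations. Theorem 1 gives an explicit function $\mathcal I$ such that reaching loss $x$ requires

$$\log N\ge(1-o(1))\,mn_2\,\mathcal I(x).$$

This many activations also suffice, for every $x$ in an explicit interval $[\ell_c,\ell_0)$ whose upper end is the Pennington–Worah loss at $\zeta=0$. In particular, their value is optimal to leading order for all dictionaries exactly when $\log N=o(mn_2)$.

The difficulty in the lower bound is that exponentially many discontinuous or rapidly oscillating functions are applied to one matrix $WX$, which may be rank deficient. Any one of them might produce an unusually favorable spectrum. Theorem 2 rules this out for $\log N=o(m^2)$ and shows that atypical spectra do occur at order $m^2$.

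### 1.2 Applications of our results

For any dictionary with $\zeta=0$ and $1\ll\log N\ll mn_2$, we identify the gain over $\ell_0$ with the expected maximum of an explicit Gaussian field, up to an error $o(\sqrt{\log N/(mn_2)})$. It follows that, in this range, tuning one integer frequency is asymptotically as good as any other use of the same number of bits. It also follows that $K$ binary parameters in a step function lower the loss by order $\sqrt{K/(mn_2)}$. The same number of additional readout weights changes $\ell_0$ by only $O(K/(mn_2))$.

### 1.3 Related work

Benigni and Péché (2021) extended the spectral law to non-Gaussian entries and analytic activations, and Péché (2019) identified a linear-plus-noise equivalent. Louart et al. (2018) and Fan and Wang (2020) developed the resolvent approach that we follow. Chouard (2023) gave quantitative bounds for Lipschitz activations. Cheng and Singer (2013) and Do and Vu (2013) allowed rough, dimension-dependent functions in kernel matrices. In these works the function is chosen independently of the matrix.

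Wang and Bento (2023) optimized asymptotic formulas over a fixed activation, and Adlam et al. (2019) considered mixtures of activations. Ma et al. (2024) proved approximation and excess risk upper bounds for learnable activations. We know of no earlier exact trade-off between memorization loss and the description length of a fitted activation.

Several ideas in our proofs are borrowed:

- Splitting independent noise off a Gaussian vector to handle discontinuous functions appears in Barber and Kolar (2018, Lemma 4.5) and Zou and Vershynin (2026).
- Rate functions like $\mathcal I$ occur for quadratic forms on the sphere (Guionnet and Maïda, 2005).
- Our construction combines random coding (Shannon, 1959) with the classical fact that one frequency parameter can encode arbitrary labels (Vapnik, 1995).
- The Gaussian comparison in Section 5.1 follows Chatterjee (2005) and Nourdin et al. (2014).

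## 2. Preliminaries

We use standard facts about Gaussian matrices, subgaussian variables and Gaussian maxima, as presented in Vershynin (2018).

### 2.1 Notation

Let $X\in\mathbb R^{n_0\times m}$ and the label matrix $T\in\mathbb R^{n_2\times m}$ have $\mathcal N(0,1)$ entries, and let $W\in\mathbb R^{n_1\times n_0}$ have $\mathcal N(0,1/n_0)$ entries, all independent. We let $n=n_0\to\infty$ with $\phi=n_0/m$ and $\psi=n_0/n_1$ fixed. Write

$$\alpha=n_1/m,\qquad D=mn_2,\qquad Z=WX.$$

For $u\sim\mathcal N(0,1)$, put

$$\langle f,g\rangle=\mathbf E f(u)g(u),\qquad \eta(f)=\langle f,f\rangle,\qquad \zeta(f)=(\mathbf E\,uf(u))^2.$$

Let $\|\cdot\|_{\rm sg}=\sup_{p\ge2}p^{-1/2}\|\cdot\|_{L^p}$, and fix a constant $B$. A measurable $f$ is *admissible* if

$$\mathbf Ef(u)=0,\qquad \sup_{x\in\mathbb R}\big\|f(x+u/4)-\mathbf Ef(x+u/4)\big\|_{\rm sg}\le B. \tag{1}$$

For suitable $B$, this includes any centered sum of a bounded measurable function and a Lipschitz function.

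A *dictionary* is a deterministic set $\mathcal F$ of $N\ge2$ admissible functions. It may depend arbitrarily on $n$. It is *normalized* if $\eta(f)=1$ for all its members, and its *rate* is

$$\kappa_n=\frac{\log N}{D}.$$

Constants $c,C$ may depend on $\phi,\psi,B$, the ridge parameter, and a compact set of spectral parameters. They do not depend on $n$ or on the activations.

### 2.2 Spectral density and the Stieltjes transform

For $Y=f(Z)$ and $\operatorname{Re}z<0$, define

$$S_f=\frac1mY^TY,\qquad Q_f(z)=(S_f-z)^{-1},\qquad s_f(z)=\frac1m\operatorname{tr}Q_f(z).$$

Let $G$ be an independent $n_1\times m$ standard Gaussian matrix and $R=X^TX/n_0$. The Gaussian equivalent of $S_f$ is

$$S_{\eta,\zeta}=\frac1m\Sigma_{\eta,\zeta}^{1/2}G^TG\,\Sigma_{\eta,\zeta}^{1/2},\qquad \Sigma_{\eta,\zeta}=(\eta-\zeta)I+\zeta R.$$

We write $\bar s(z;\eta,\zeta)=m^{-1}\mathbf E\operatorname{tr}(S_{\eta,\zeta}-z)^{-1}$. Its limit is the transform of the Pennington–Worah law, in its $m\times m$ form (Péché, 2019; Fan and Wang, 2020). For $(\eta,\zeta)=(1,0)$ this is the Marchenko–Pastur law $\pi$ with mean and variance $\alpha$. Its transform $s(z)=\int(\lambda-z)^{-1}d\pi$ satisfies

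$$1+zs=\frac{\alpha s}{1+s}. \tag{2}$$

Suppose that $\chi$ is analytic outside a compact subset of the open left half-plane and vanishes at infinity. For $S\succeq0$, Cauchy's formula gives

$$\operatorname{tr}\chi(S)=\frac1{2\pi i}\oint\chi(z)\operatorname{tr}(S-z)^{-1}dz, \tag{3}$$

where the contour lies in the left half-plane and surrounds that compact set.

### 2.3 Memorization loss

Fix $\gamma>0$. The minimizer of $m^{-1}\|T-W_2^TY\|_F^2+\gamma\|W_2\|_F^2$ leaves the residual $\gamma TQ_f(-\gamma)$. The mean squared training error is therefore

$$L(f)=\frac1D\operatorname{tr}\big(T\,h(S_f)\,T^T\big),\qquad h(\lambda)=\frac{\gamma^2}{(\lambda+\gamma)^2}.$$

Set

$$\ell_0=\int h\,d\pi,\qquad \sigma^2=\int(h-\ell_0)^2d\pi,\qquad \ell_c=\Big(\int\frac{d\pi}{h}\Big)^{-1}=\frac{\gamma^2}{(\alpha+\gamma)^2+\alpha}<\ell_0.$$

The number $\ell_0$ is the Pennington–Worah loss at $\eta=1$, $\zeta=0$.

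## 3. The best loss in a dictionary

### 3.1 Main results

For $0<x\le\ell_0$, define

$$\mathcal I(x)=\max_{0\le t\le1}\ \frac12\int\log\Big(1-t+\frac{t\,h(\lambda)}{x}\Big)d\pi(\lambda). \tag{4}$$

This function is continuous, vanishes at $\ell_0$, and diverges at $0$. For $x<\ell_0$ the maximizing $t$ is positive, so $\mathcal I$ is strictly decreasing. Let $\ell(\kappa)$ be its inverse, and put $\kappa_c=\mathcal I(\ell_c)$.

**Theorem 1.** *Suppose that $n_2=o(m)$, $N\to\infty$, and $\kappa_n$ is bounded.*

*(a) For every sequence of normalized dictionaries and every $\delta>0$,*

$$\mathbf P\Big(\min_{f\in\mathcal F}L(f)\ge\ell\big((1+\delta)\kappa_n\big)\Big)\to1.$$

*(b) If $\kappa_n\to\kappa\in(0,\kappa_c]$, there are normalized dictionaries of even functions for which $\min_{\mathcal F}L\to\ell(\kappa)$ in probability.*

*(c) If $\kappa_n\to0$, the centered and normalized functions $\cos kx$, $1\le k\le N$, satisfy*

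$$\frac{\ell_0-\min_{\mathcal F}L}{\ell_0-\ell(\kappa_n)}\to1\quad\text{in probability}.$$

*The dictionaries in (b) and (c) satisfy (1) with an absolute constant $B$.*

The lower bound rests on the following uniform spectral law.

**Theorem 2.** *(a) For every dictionary, uniformly for $z$ in a compact subset of $\{\operatorname{Re}z<0\}$,*

$$\mathbf E\max_{f\in\mathcal F}\big|s_f(z)-\bar s(z;\eta(f),\zeta(f))\big|\le C\frac{\sqrt{\log N}}{n}. \tag{5}$$

*(b) For every $\varepsilon>0$ and all large $n$, there is a dictionary of even $\pm1$-valued functions with $\log N\le\varepsilon n^2$ and the following property. With probability at least $0.99$, the spectral distribution of some $S_f$ is at bounded-Lipschitz distance at least $c(\varepsilon)>0$ from $\pi$.*

Convergence of Stieltjes transforms on the negative axis implies weak convergence. So by (a), the two-parameter law holds for an activation selected by any rule, provided that $\log N=o(n^2)$. All the functions in (b) have $\eta=1$ and $\zeta=0$, so this range is optimal.

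Section 4 proves Theorem 2(a) and Theorem 1(a,b). The remaining parts concern specific dictionaries and are proved in Section 5.

### 3.2 Limiting cases

#### 3.2.1 $\kappa\to0$

With $\tau=t/x$, the concave function maximized in (4) equals

$$\tfrac12\tau(\ell_0-x)-\tfrac14\tau^2\big(\sigma^2+(\ell_0-x)^2\big)+O(\tau^3).$$

As $x\uparrow\ell_0$, its maximizer is $O(\ell_0-x)$, and

$$\mathcal I(x)\sim\frac{(\ell_0-x)^2}{4\sigma^2},\qquad \ell_0-\ell(\kappa)\sim2\sigma\sqrt\kappa. \tag{6}$$

The largest possible gain in this regime is thus $(2\sigma+o(1))\sqrt{\log N/(mn_2)}$.

#### 3.2.2 $\kappa\ge\kappa_c$

The derivative in (4) at $t=1$ is $(1-x/\ell_c)/2$. The maximizer is therefore interior for $\ell_c<x<\ell_0$ and equals $1$ for $x\le\ell_c$. Consequently

$$\kappa_c=\frac12\int\log\frac{h}{\ell_c}\,d\pi,\qquad \ell(\kappa)=\ell_c\,e^{-2(\kappa-\kappa_c)}\quad(\kappa\ge\kappa_c).$$

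The lower bound holds beyond $\kappa_c$, but we do not claim that it is attained there. For $\alpha=\gamma=1$, the exact trade-off covers losses from $\ell_0=1/\sqrt5$ down to $\ell_c=1/5$. For $\alpha<1$ and $\gamma\downarrow0$, it covers an interval that tends to $(0,1-\alpha)$.

## 4. Proofs of the main results

### 4.1 Quadratic forms

Given $X$, the rows of $Z$ are independent $\mathcal N(0,R)$ vectors. Given $W$, its columns are independent $\mathcal N(0,WW^T)$ vectors. Both covariance matrices may be singular.

Partition each index set into a bounded number of blocks of size at most $n/8$. Call a covariance matrix *regular* if:

- its norm is at most a sufficiently large constant;
- each entry is within $1/10$ of the corresponding entry of $I$;
- its restriction to the union of any two blocks is at least $I/16$.

Let $\Omega_X$ and $\Omega_W$ be the events that $R$ and $WW^T$ are regular. An $n\times k$ standard Gaussian matrix with $k\le n/4$ has least singular value at least $\sqrt n/4$, except with probability $e^{-n/32}$. Together with the usual norm and entry bounds, this gives

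$$\mathbf P(\Omega_X^c)+\mathbf P(\Omega_W^c)\le Ce^{-cn}. \tag{7}$$

These events do not involve $f$, so no union bound over the dictionary is needed for them.

**Lemma 3.** *Let $\mathbf u$ be a centered Gaussian vector with regular covariance, and let $f,g$ be admissible. Put $y=f(\mathbf u)-\mathbf Ef(\mathbf u)$ and $y'=g(\mathbf u)-\mathbf Eg(\mathbf u)$. Then $\|\mathbf Eyy'^T\|\le C$, and for every complex matrix $A$ and $p\ge2$,*

$$\|y^TAy'-\mathbf E\,y^TAy'\|_{L^p}\le C(\sqrt{pn}+p)\|A\|.$$

The proof is in Appendix A. Its one-dimensional case also gives $\eta(f)\le C$.

### 4.2 Concentration of traces

Given $X$, let $\Sigma_{fg}$ be the cross-covariance of corresponding rows of $f(Z)$ and $g(Z)$. Define

$$\Psi(\Sigma)=\mathbf E_G\operatorname{tr}\big(m^{-1}\Sigma^{1/2}G^TG\Sigma^{1/2}-z\big)^{-1}.$$

**Lemma 4.** *Fix $X\in\Omega_X$, and let $F$ be either $\operatorname{tr}Q_f(z)$ or $\operatorname{tr}Q_f(z)Q_g(z')$. Then $\|F-\mathbf E_WF\|_{\rm sg}\le C$. Moreover,*

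$$\mathbf E_W\operatorname{tr}Q_f(z)=\Psi(\Sigma_{ff})+O(1).$$

**Proof.** Subtract the conditional mean from every row. This changes each resolvent by a matrix of bounded norm and rank at most two, so it changes $F$ by $O(1)$.

Let $y,y'$ be the centered $i$th rows. Let $Q_i,Q_i',F_i$ be the resolvents and the trace with that row deleted. Set

$$a=y^TQ_iy/m,\qquad a'=y'^TQ_i'y'/m,\qquad b=y^TQ_i^2y/m.$$

By the Sherman–Morrison formula, $F-F_i=-b/(1+a)$ in the first case. In the second case,

$$F-F_i=-\frac{y^TQ_iQ_i'Q_iy}{m(1+a)}-\frac{y'^TQ_i'Q_iQ_i'y'}{m(1+a')}+\frac{(y^TQ_iQ_i'y')^2}{m^2(1+a)(1+a')}.$$

Both $a$ and $a'$ have nonnegative real part. The means of all the normalized forms over row $i$ are bounded, by Lemma 3.

Let $V_i$ be $F-F_i$ minus the same expression with each form replaced by its mean over row $i$. The rank bound gives $|V_i|\le C$. If all normalized forms are within $\delta\le1$ of their means, then $|V_i|\le C\delta$. Conditionally on the other rows, Lemma 3 therefore gives

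$$\|V_i\|_{L^p}\le C\min\big(1,\sqrt{p/n}+p/n\big)\le C\sqrt{p/n}.$$

Since $F-V_i$ does not depend on row $i$, the $i$th martingale difference of $F$ is conditionally subgaussian with norm $C/\sqrt n$. Multiplying the $n_1$ conditional moment generating functions, for real and imaginary parts separately, proves the first claim.

For the second claim, write $\bar a,\bar b$ for the means and put $d=(b-\bar b)-(a-\bar a)\bar b/(1+\bar a)$. Then $d$ has mean zero and

$$V_i=-\frac d{1+a}=-\frac d{1+\bar a}+O(|d|\,|a-\bar a|).$$

So $V_i$ has mean $O(1/n)$. The same estimate holds for a Gaussian row of covariance $\Sigma_{ff}$, with the same $\bar a,\bar b$, whatever the other rows are. Replacing the rows one at a time thus costs $O(1)$ in total. ∎

The traces of the resolvents of $Y^TY/m$ and $YY^T/m$ differ by a constant. Hence, for $F=\operatorname{tr}Q_f(z)$, the concentration bound also holds over $X$ when $W\in\Omega_W$ is fixed.

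Condition on $\Omega=\Omega_W\cap\Omega_X$. The two matrices remain independent, and for large $n$ each density increases by a factor of at most two. For an independent copy $(W',X')$, both terms on the right of

$$F(W,X)-F(W',X')=[F(W,X)-F(W',X)]+[F(W',X)-F(W',X')]$$

have bounded subgaussian norm. By (7) and $|F|\le Cn$, conditioning changes the mean of $F$ by $o(1)$. Therefore

$$\|\operatorname{tr}Q_f(z)-\mathbf E\operatorname{tr}Q_f(z)\|_{\rm sg}\le C\quad\text{under }\mathbf P(\,\cdot\mid\Omega). \tag{8}$$

### 4.3 Calculation of the mean

Put $\Delta=R-I$. Consider a bivariate Gaussian density whose covariance has eigenvalues in $[0.8,1.2]$. Its derivatives in the covariance, divided by the standard Gaussian density, are bounded in Gaussian $L^2$. By Cauchy–Schwarz, the entries of $\Sigma_{fg}$ are therefore smooth functions of $\Delta$ on $\Omega_X$, with bounds depending only on $\eta(f)$ and $\eta(g)$.

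An off-diagonal entry vanishes when $\Delta_{\mu\nu}=0$. Taylor expansion gives, for $\mu\ne\nu$,

$$\begin{aligned}
(\Sigma_{fg})_{\mu\mu}&=\langle f,g\rangle+b_0\Delta_{\mu\mu}+O(\Delta_{\mu\mu}^2),\\
(\Sigma_{fg})_{\mu\nu}&=\Delta_{\mu\nu}\Big(\mathbf E[uf(u)]\,\mathbf E[ug(u)]+b_1\Delta_{\mu\mu}+b_2\Delta_{\nu\nu}+b_3\Delta_{\mu\nu}\\
&\qquad\qquad+O(\Delta_{\mu\mu}^2+\Delta_{\nu\nu}^2+\Delta_{\mu\nu}^2)\Big).
\end{aligned} \tag{9}$$

The coefficients $b_j$ are bounded and do not depend on $\mu,\nu$.

**Lemma 5.** *For admissible $f$, $\mathbf Es_f(z)=\bar s(z;\eta(f),\zeta(f))+O(1/n)$.*

**Proof.** Write $\Sigma_{ff}-\Sigma_{\eta,\zeta}=\Theta_0+\Theta_1$, where $\Theta_1$ collects the remainders in (9). The entries of $\Delta$ are $O(n^{-1/2})$ in every fixed $L^p$, so

$$\mathbf E\|\Theta_0\|_F^2=O(1),\qquad \mathbf E[\|\Theta_1\|_F^2;\Omega_X]=O(1/n).$$

Up to an additive constant, $\Psi(\Sigma)=\mathbf E_G\operatorname{tr}(G\Sigma G^T/m-z)^{-1}$. On positive semidefinite matrices, its second derivative in direction $\Theta$ is $O(\|\Theta\|_F^2)$. Its gradient at $\Sigma_{\eta,\zeta}$ is

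$$\Lambda=-m^{-1}\mathbf E_G\,G^T(G\Sigma_{\eta,\zeta}G^T/m-z)^{-2}G,\qquad\|\Lambda\|\le C.$$

Also $|\operatorname{tr}\Lambda\Theta_1|\le C\sqrt n\|\Theta_1\|_F$. By Lemma 4 and (7), it remains to prove that $\mathbf E\operatorname{tr}\Lambda\Theta_0=O(1)$, with the expectation taken over all $X$.

The law of $\Delta$ is invariant under orthogonal conjugation, and $\Lambda$ is conjugated along with it. Changing the sign of coordinate $\mu$ shows that $\mathbf E\Delta_{\mu\nu}^2\Lambda_{\mu\nu}=0$ for $\mu\ne\nu$. This removes the $b_3$ term.

The other terms are bounded multiples of $\sum_\mu\Delta_{\mu\mu}A_{\mu\mu}$, with $A=\Lambda$ or $A=\Delta\Lambda$, and of $\sum_\mu\Delta_{\mu\mu}^2\Lambda_{\mu\mu}$. The last sum has bounded mean. For the first two, averaging over rotations gives

$$\mathbf E\sum_\mu\Delta_{\mu\mu}A_{\mu\mu}=\frac{\mathbf E[\operatorname{tr}\Delta\operatorname{tr}A+2\operatorname{tr}\Delta A]}{m+2}=O(1),$$

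because $\mathbf E(\operatorname{tr}\Delta)^2=2m/n$ and $\|\Delta\|$ has bounded moments. ∎

**Proof of Theorem 2(a).** By (8) and Lemma 5, each $m(s_f-\bar s)$ has bounded subgaussian norm given $\Omega$. The maximum of $N$ such variables has mean $O(\sqrt{\log N})$. Off $\Omega$ the maximum in (5) is bounded, and (7) applies. ∎

We also need the classical Wishart estimate

$$\bar s(z;1,0)=s(z)+O(1/n). \tag{10}$$

Here is a short derivation. The second root of the quadratic equation (2) is $1/(zs)$, whose real part is negative when $\operatorname{Re}z<0$. So, for bounded $w$ with $\operatorname{Re}w\ge0$,

$$|w-s(z)|\le C\Big|1+zw-\frac{\alpha w}{1+w}\Big|. \tag{11}$$

Taking the trace of $(S-z)Q=I$ gives

$$1+\frac zm\operatorname{tr}Q=\frac1m\sum_i\frac{a_i}{1+a_i},\qquad a_i=\frac1my_i^TQ_iy_i. \tag{12}$$

For standard Gaussian rows, the estimates in the proof of Lemma 4 give $\mathbf Ea_i=\bar s+O(1/n)$ and $\operatorname{Var}a_i=O(1/n)$. Averaging (12) and applying (11) proves (10).

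### 4.4 The lower bound

We now prove Theorem 1(a). By passing to subsequences, assume that $\kappa_n$ converges. Put $x=\ell((1+\delta/2)\kappa_n)$. We can choose $t=O(\sqrt{\kappa_n})$, bounded away from $1$, such that

$$\frac12\int\log(1-t+th/x)\,d\pi\ge(1+\delta/4)\kappa_n. \tag{13}$$

If $\kappa_n\to0$, take the maximizer in (4). Otherwise a fixed $t<1$ works for large $n$, by continuity.

**One activation.** Let $M_f=(1-t)I+t\,h(S_f)/x$. For a positive definite $D\times D$ matrix $M$ and a uniform unit vector $v$, computing the volume of an ellipsoid in polar coordinates gives

$$\mathbf E(v^TMv)^{-D/2}=(\det M)^{-1/2}.$$

Apply this with $M=I_{n_2}\otimes M_f$ and $v=T/\|T\|_F$. The event $L(f)\le x\|T\|_F^2/D$ implies $v^TMv\le1$. By Markov's inequality,

$$\mathbf P_T\Big(L(f)\le x\frac{\|T\|_F^2}D\Big)\le\exp\Big(-\frac{n_2}2\log\det M_f\Big). \tag{14}$$

**All determinants at once.** We have $\log\det M_f=m\log(1-t)+\operatorname{tr}\chi(S_f)$, where

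$$\chi(\lambda)=\log\Big(1+\frac{b^2}{(\lambda+\gamma)^2}\Big),\qquad b^2=\frac{t\gamma^2}{(1-t)x}=O(\sqrt{\kappa_n}).$$

This function is analytic off the segment $-\gamma+i[-b,b]$ and is $O(b^2)$ on a fixed contour around it. Equations (3) and (5) yield

$$\mathbf E\max_f\big|\operatorname{tr}\chi(S_f)-\mathbf E\operatorname{tr}\chi(S_{1,\zeta(f)})\big|\le C\sqrt{\kappa_n\log N}.$$

On $[0,\infty)$ the function $\chi$ is convex, since

$$\chi'(\lambda)=-\frac{2b^2}{(\lambda+\gamma)\big((\lambda+\gamma)^2+b^2\big)}$$

is increasing. Hence $\Sigma\mapsto\operatorname{tr}\chi(G\Sigma G^T/m)$ is convex. As $\mathbf E\Sigma_{1,\zeta}=I$, Jensen's inequality and (10) give, for every $\zeta\in[0,1]$,

$$\mathbf E\operatorname{tr}\chi(S_{1,\zeta})\ge\mathbf E\operatorname{tr}\chi(S_{1,0})=m\int\chi\,d\pi+O(\sqrt{\kappa_n}).$$

Combine these estimates with (13) and the identity $n_2\sqrt{\kappa_n\log N}=\sqrt{n_2/m}\,\log N$. We obtain

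$$\min_f\frac{n_2}2\log\det M_f\ge\Big(1+\frac\delta4-O_{\mathbf P}\big(\sqrt{n_2/m}\big)\Big)\log N.$$

**The union bound.** Since $n_2=o(m)$, the sum of (14) over the dictionary tends to zero in probability. With probability tending to one,

$$\min_fL(f)>x\|T\|_F^2/D=x-O_{\mathbf P}(D^{-1/2}).$$

Finally, $x-\ell((1+\delta)\kappa_n)\ge c_\delta\sqrt{\kappa_n}$, by (6) or by strict monotonicity. This is much larger than $D^{-1/2}$ because $N\to\infty$. ∎

### 4.5 A dictionary that meets the bound

To prove Theorem 1(b), we first solve the problem for independent Gaussian feature matrices. We then produce those matrices from the single matrix $Z$.

**Independent matrices.** Fix $x\in(\ell(\kappa),\ell_0)$. Since $x>\ell_c$, the maximizer $t$ in (4) is interior. With $\beta=1-t+th/x$, stationarity reads $\int(h/x-1)\beta^{-1}d\pi=0$. It follows that

$$\int\beta^{-1}d\pi=1,\qquad\int h\beta^{-1}d\pi=x. \tag{15}$$

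Let $A=h(G^TG/m)$, let $\Pi_T$ be the projection onto the row space of $T$, and put $\tilde L=\operatorname{tr}(\Pi_TA)/n_2$. Then

$$\big|D^{-1}\operatorname{tr}(TAT^T)-\tilde L\big|\le\|TT^T/m-I\|. \tag{16}$$

Fix $\delta>0$. By rotation invariance of $G$, the probability $p_n=\mathbf P_G(\tilde L\le x+\delta)$ is the same for every $T$ of full row rank. We may therefore estimate it with $T$ random.

Change measure so that, given $A$, the rows of $T$ are independent $\mathcal N(0,M^{-1})$ vectors, where $M=(1-t)I+tA/x$. The eigenvalues of $M$ are bounded above and below. Under the new measure, the Marchenko–Pastur theorem, (15) and the Hanson–Wright inequality give

$$D^{-1}\operatorname{tr}(TAT^T)\to x,\qquad\|TT^T/m-I\|\to0$$

in probability. The second limit uses a net of size $9^{n_2}=e^{o(m)}$ on the unit sphere of $\mathbb R^{n_2}$. Under the same measure, the logarithm of the likelihood ratio is

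$$\frac{n_2}2\log\det M-\frac12\operatorname{tr}T(M-I)T^T=D\big(\mathcal I(x)+o_{\mathbf P}(1)\big).$$

Thus $p_n\ge\exp(-D(\mathcal I(x)+o(1)))$. Since $\mathcal I(x)<\kappa$, we have $Np_n\to\infty$.

Among $N$ independent copies of $G$, one has $\tilde L\le x+\delta$ with probability $1-(1-p_n)^N\to1$. The right side of (16) tends to zero under the original law too. Letting $x\downarrow\ell(\kappa)$ and $\delta\downarrow0$, we find that the best loss is at most $\ell(\kappa)+o_{\mathbf P}(1)$.

**Realization by activations.** Let $\Phi$ be the standard normal distribution function. Define

$$w(y)=\Phi^{-1}\big(2\operatorname{dist}(y,\mathbb Z)\big),$$

with value zero where this is infinite. The function $w$ is even and $1$-periodic, and it maps a uniform point of $\mathbb R/\mathbb Z$ to a standard Gaussian. Let $f_\omega$ be the function $y\mapsto w(\omega y)$, centered and normalized.

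As $\omega\to\infty$, the density of $\omega u$ modulo one tends uniformly to $1$. The centering and scaling constants therefore tend to $0$ and $1$. The density of $\omega(y+u/4)$ modulo one is bounded uniformly in $y$ and $\omega\ge1$. So, for large $\omega$, (1) holds with an absolute $B$.

Fix $n$, and draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[\omega_0,2\omega_0]$. Every nontrivial integer combination of the entries of $Z$ is a nonzero polynomial in $W$ and $X$. Almost surely, none of these combinations vanishes. Given $Z$, all nonconstant Fourier coefficients of the law of $\omega_jZ$ modulo one then tend to zero as $\omega_0\to\infty$.

Since $w$ is continuous almost everywhere, the matrices $f_{\omega_j}(Z)$ converge jointly in law to independent standard Gaussian matrices, independent of $T$. The loss is continuous in the features and labels. Choosing $\omega_0$ large enough for each $n$, we get

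$$\mathbf E\min\Big(1,\big(\min_jL(f_{\omega_j})-\ell(\kappa)\big)_+\Big)\to0.$$

By Fubini's theorem the same holds for some deterministic frequencies. Part (a) supplies the matching lower bound. ∎

## 5. Applications

### 5.1 The gain from a given dictionary

The frequencies in Section 4.5 are not explicit. At small rates, however, we can evaluate any dictionary with $\zeta=0$. Put $\theta=s/(1+s)$ and

$$\xi(q)=2\gamma^4\sum_{p\ge1}\alpha^p\big[(s\theta^p)'(-\gamma)\big]^2q^{2p}. \tag{17}$$

Appendix B shows that this series converges on $[-1,1]$ and that $\xi(1)=2\sigma^2$. Its coefficients are nonnegative, so there is a centered Gaussian field $H$ on $\mathcal F$ with

$$\mathbf EH_fH_g=\xi(\langle f,g\rangle).$$

**Theorem 6.** *Let $\mathcal F$ be a normalized dictionary whose members all have $\zeta=0$. If $n_2\le m$ and $\kappa_n\le1$, then*

$$\mathbf E\Big|\min_{\mathcal F}L-\ell_0+\frac{\mathbf E\max_{\mathcal F}H}{\sqrt D}\Big|\le C\Big(\frac1{\sqrt D}+\frac{\sqrt{\log N}}n+\kappa_n^{3/4}+\frac{\sqrt{\kappa_n}}{n^{1/4}}\Big).$$

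*The right side is $o(\sqrt{\kappa_n})$ when $N\to\infty$, $n_2=o(m)$ and $\kappa_n\to0$.*

**Proof.** Put $A_f=h(S_f)-\ell_0I$, so that $\|A_f\|\le1$, and let

$$U_f=D^{-1/2}\big(\operatorname{tr}TA_fT^T-n_2\operatorname{tr}A_f\big).$$

Then

$$L(f)=\ell_0\frac{\|T\|_F^2}{D}+\frac{\operatorname{tr}A_f}{m}+\frac{U_f}{\sqrt D}.$$

In $L^1$, the first term is $\ell_0+O(D^{-1/2})$. The maximum modulus of the second is $O(\sqrt{\log N}/n)$, by (3), (5) and (10). Given $W$ and $X$, the Gaussian Poincaré inequality gives $\operatorname{Var}(\min_fU_f)\le4$. It remains to compare the mean of this minimum with that of $H$.

Gaussian integration by parts in $T$ gives, for smooth $F$ with bounded gradient,

$$\mathbf E_T[U_fF(U)]=\sum_g\mathbf E_T[\Gamma_{fg}\,\partial_gF(U)],\qquad\Gamma_{fg}=\frac2D\operatorname{tr}TA_fA_gT^T.$$

Let $\epsilon=\mathbf E\max_{f,g}|\Gamma_{fg}-\xi(\langle f,g\rangle)|$. By the Hanson–Wright inequality and a union bound, replacing $\Gamma_{fg}$ by its conditional mean $2m^{-1}\operatorname{tr}A_fA_g$ costs $O(\sqrt{\kappa_n})$. Appendix B proves

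$$\mathbf E\max_{f,g}\Big|\frac2m\operatorname{tr}A_fA_g-\xi(\langle f,g\rangle)\Big|\le C\Big(\frac1{\sqrt n}+\frac{\sqrt{\log N}}n\Big). \tag{18}$$

Since $n_2\le m$, we conclude that $\epsilon\le C(\sqrt{\kappa_n}+n^{-1/2})$.

The function $F_\beta(v)=-\beta^{-1}\log\sum_fe^{-\beta v_f}$ lies between $\min v-\beta^{-1}\log N$ and $\min v$. The absolute values of its second derivatives sum to at most $2\beta$. Take $H$ independent of everything else and put $V_t=\sqrt t\,U+\sqrt{1-t}\,H$. Integration by parts gives

$$\Big|\frac d{dt}\mathbf EF_\beta(V_t)\Big|=\frac12\Big|\sum_{f,g}\mathbf E\big[(\Gamma_{fg}-\xi(\langle f,g\rangle))\,\partial_f\partial_gF_\beta(V_t)\big]\Big|\le\beta\epsilon.$$

Optimizing over $\beta$ yields $|\mathbf E\min U-\mathbf E\min H|\le2\sqrt{\epsilon\log N}$. Divide by $\sqrt D$ and use the symmetry of $H$. ∎

### 5.2 Tuning one frequency

The normalized cosines

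$$f_k(x)=\frac{\sqrt2\,(\cos kx-e^{-k^2/2})}{1-e^{-k^2}},\qquad1\le k\le N,$$

are even and uniformly bounded. Since

$$\operatorname{Cov}(\cos ku,\cos lu)=e^{-(k^2+l^2)/2}(\cosh kl-1),$$

we have $0\le\langle f_k,f_l\rangle\le3e^{-(k-l)^2/2}$.

The general bound for Gaussian maxima gives $\mathbf E\max H\le\sqrt{2\xi(1)\log N}$. For the reverse inequality, keep only the multiples of a large fixed integer, so that all overlaps are at most $\delta$. The Sudakov–Fernique inequality then gives

$$\mathbf E\max H\ge(1-o(1))\sqrt{2(\xi(1)-\xi(\delta))\log N}.$$

Let $\delta\downarrow0$. Under the hypotheses of Theorem 1(c), Theorem 6 now gives

$$\min_{k\le N}L(f_k)=\ell_0-(2\sigma+o_{\mathbf P}(1))\sqrt{\frac{\log N}{mn_2}}.$$

Together with (6), this proves Theorem 1(c). ∎

### 5.3 Trainable step functions

Partition $\mathbb R$ by the quantiles of $|u|$ into $K$ symmetric cells $P_k$ of Gaussian mass $1/K$. Let $r_k$ equal $1$ on the inner half of $P_k$ by mass, $-1$ on its outer half, and $0$ elsewhere. The $2^K$ functions

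$$f_\tau=\sum_k\tau_kr_k,\qquad\tau\in\{\pm1\}^K,$$

are even, centered and $\pm1$-valued, with $\langle f_\tau,f_{\tau'}\rangle=\tau\cdot\tau'/K$.

Here $\sqrt K H$ is the Hamiltonian of a mixed even $p$-spin Ising model. There are $e^{cK}$ sign vectors with pairwise overlaps in $[-1/2,1/2]$, so Sudakov's inequality and the general upper bound show that $\mathbf E\max H$ has order $\sqrt K$. For $1\ll K\ll mn_2$ and $n_2=o(m)$, the gain is therefore of order $\sqrt{K/(mn_2)}$. By comparison, adding $K/n_2$ neurons adds $K$ readout weights and changes $\alpha$, and hence $\ell_0$, by $O(K/(mn_2))$.

For larger $K$, the same dictionary breaks the spectral law.

**Proof of Theorem 2(b).** We may assume $\varepsilon\le1$. Take $K=\lfloor\varepsilon n^2\rfloor$, and let $\nu_k$ count the entries of $Z$ in $P_k$.

Given $X\in\Omega_X$, any two distinct entries of $Z$ have a joint density at most $C\rho(x)\rho(y)$, where $\rho$ is the $\mathcal N(0,3/2)$ density. Let $\varphi$ be the standard normal density. By Cauchy–Schwarz, the two entries share a cell with probability at most

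$$C\sum_k\Big(\int_{P_k}\rho\Big)^2\le\frac CK\int\frac{\rho^2}{\varphi}\le\frac{C'}K.$$

So $\sum_k\nu_k^2\le Cn^4/K$ with probability at least $0.99$. On this event, Hölder's inequality gives

$$\sum_k\sqrt{\nu_k}\ge\frac{(\sum_k\nu_k)^{3/2}}{(\sum_k\nu_k^2)^{1/2}}\ge cn\sqrt K.$$

Fix such a $Z$, and let $a\in\{\pm1\}^{n_1}$ and $b\in\{\pm1\}^m$ be independent and uniform. The bilinear form $a^Tr_k(Z)b$ has second moment $\nu_k$. Its fourth moment is at most $C\nu_k^2$, by two applications of Khintchine's inequality. Its mean absolute value is therefore at least $c\sqrt{\nu_k}$.

Hence some $a,b$ satisfy $\sum_k|a^Tr_k(Z)b|\ge cn\sqrt K$. Choosing $\tau_k$ to match the signs gives $\|f_\tau(Z)\|\ge c\sqrt K$. Thus $S_{f_\tau}$ has an eigenvalue at least $c\varepsilon m$, while its trace is exactly $\alpha m$. With $\lambda_+=(1+\sqrt\alpha)^2$,

$$\frac1m\sum_j\min\big(\lambda_j(S_{f_\tau}),\lambda_+\big)\le\alpha-c\varepsilon+\frac{\lambda_+}m.$$

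The same bounded Lipschitz test function has integral $\alpha$ against $\pi$. ∎

## 6. Conclusions

Fitting the activation affects the two conclusions of Pennington and Worah at different scales. Their spectral law holds for every admissible dictionary described by $o(m^2)$ bits. With $n_2=o(m)$ outputs, their best memorization loss can be improved by a constant much earlier, at order $mn_2$ bits. Between these scales, selection leaves the limiting spectrum unchanged and gains by aligning eigenvectors with the labels. Equation (4) gives the exact cost of that alignment for losses down to $\ell_c$.

We have not determined the optimal loss at rates above $\kappa_c$, nor the trade-off when $n_2$ is proportional to $m$. In the latter case the two scales coincide, and selection can change the eigenvalues as well.

## Appendix A. Proof of Lemma 3

Normalize $\|A\|=1$. The form is a sum of boundedly many terms, each involving at most two blocks. We may therefore assume that the whole covariance is at least $I/16$. Write $\mathbf u=\mathbf v+\mathbf u'/4$, where $\mathbf u'$ is standard Gaussian and $\mathbf v$ is an independent Gaussian vector with bounded covariance. Define

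$$\tilde f(x)=\mathbf Ef(x+u/4),\qquad c(x)=\operatorname{Cov}\big(f(x+u/4),g(x+u/4)\big).$$

Differentiating the Gaussian density gives

$$\tilde f'(x)=4\,\mathbf E\,u\big(f(x+u/4)-\tilde f(x)\big),$$

$$c'(x)=4\,\mathbf E\,u\big(f(x+u/4)-\tilde f(x)\big)\big(g(x+u/4)-\tilde g(x)\big).$$

Both derivatives are bounded, by (1).

Decompose $y=a+e$, where $a=\tilde f(\mathbf v)-\mathbf E\tilde f(\mathbf v)$, and likewise $y'=a'+e'$. Given $\mathbf v$, the pairs $(e_\mu,e'_\mu)$ are independent, centered and uniformly subgaussian. Together with the Poincaré inequality for $a$ and $a'$, this bounds the covariances of $y$ and $y'$, and hence their cross-covariance. Gaussian concentration shows that $|a|$ and $|a'|$ have $L^p$ norm at most $C(\sqrt n+\sqrt p)$.

We split $y^TAy'$ into three parts.

1. The terms $a^TAe'$ and $e^TAa'$ are conditionally centered and subgaussian. Their $L^p$ norms are at most $C\sqrt p(\sqrt n+\sqrt p)$.

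2. Consider $e^TAe'-\sum_\mu A_{\mu\mu}c(v_\mu)$, given $\mathbf v$. Bernstein's inequality bounds its diagonal part by $C(\sqrt{pn}+p)$ in $L^p$. Its off-diagonal part is four times the average, over uniformly random index sets $J$, of $\sum_{\mu\in J,\nu\notin J}A_{\mu\nu}e_\mu e'_\nu$. For each $J$ the variables involved are independent. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives the bound $C(\sqrt p\|A\|_F+p\|A\|)$.

3. The remaining term, $a^TAa'+\sum_\mu A_{\mu\mu}c(v_\mu)$, is a function of $\mathbf v$ with gradient at most $C(|a|+|a'|+\sqrt n)$. Apply the Gaussian inequality $\|F-\mathbf EF\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}$ (Pisier, 1986).

Each part contributes at most $C(\sqrt{pn}+p)$. ∎

## Appendix B. Products of two resolvents

We prove (18). Let $f,g$ be normalized with $\zeta=0$, and put $q=\langle f,g\rangle$. On $\Omega_X$, (9) gives $\|\Sigma_{fg}-qI\|_F\le C\Xi$, where

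$$\Xi^2=\sum_\mu\Delta_{\mu\mu}^2+\sum_{\mu\ne\nu}\Delta_{\mu\nu}^2(\Delta_{\mu\mu}^2+\Delta_{\nu\nu}^2+\Delta_{\mu\nu}^2).$$

This quantity does not depend on $f$ or $g$, and $\mathbf E\Xi^2\le C$.

Fix $X\in\Omega_X$ and center the rows as in Lemma 4. Write $\approx$ for equality up to an error $O((1+\Xi)/\sqrt n)$ in each fixed conditional $L^p$ norm. For bounded $A$ independent of row $i$, Lemma 3 gives

$$y_i^TAy_i/m\approx m^{-1}\operatorname{tr}A,\qquad y_i^TAy_i'/m\approx q\,m^{-1}\operatorname{tr}A.$$

Equations (11) and (12) imply that $s_f(z)\approx s(z)$ and $s_g(z')\approx s(z')$.

Let $P=m^{-1}\operatorname{tr}Q_f(z)Q_g(z')$. Multiply $I+zQ_f=S_fQ_f$ by $Q_g$, take the trace, and apply Sherman–Morrison to both resolvents:

$$s_g(z')+zP=\frac1m\sum_i\frac1{1+a_i}\left[\frac{y_i^TQ_iQ_i'y_i}m-\frac{(y_i^TQ_iQ_i'y_i')(y_i'^TQ_i'y_i)}{m^2(1+a_i')}\right].$$

Deleting a row changes the normalized traces by $O(1/n)$, so

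$$s(z')+zP\approx\frac{\alpha P\,\big(1-q^2\theta(z')\big)}{1+s(z)}.$$

By (2), $\alpha/(1+s)-z=1/s$. Hence

$$P\approx\frac{s(z)s(z')}{1-\alpha q^2\theta(z)\theta(z')}. \tag{19}$$

The division is justified for $z,z'$ in a small closed disc about $-\gamma$. Indeed, at $-\gamma$ both $\theta$ and $\alpha\theta=1-\gamma s$ lie in $(0,1)$. This also proves that (17) converges.

Equation (19) locates the conditional mean of $P$, uniformly in $f$ and $g$. By Lemma 4, the largest deviation from that mean over the $N^2$ pairs has expectation $O(\sqrt{\log N}/n)$. Average over $X$, using (7), and apply $\gamma^4\partial_z\partial_{z'}$ at $z=z'=-\gamma$ by Cauchy's formula. The left side of (19) becomes $m^{-1}\operatorname{tr}h(S_f)h(S_g)$, and the right side becomes $\ell_0^2+\xi(q)/2$. Together with the estimate for $\operatorname{tr}A_f/m$ in Section 5.1, this proves (18).

At $q=1$, equation (2) shows that the right side of (19) equals $(s(z)-s(z'))/(z-z')$. Differentiating gives $\ell_0^2+\xi(1)/2=\int h^2d\pi$, so $\xi(1)=2\sigma^2$. ∎
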